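\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{typearea}
\typearea{15}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vtau}{\boldsymbol{\tau}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Strong Equilibria under Minimal Clearing:\\ One Deviation with Three Seniorities, Linearly Many with Two}
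\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a financial network game with endogenous seniorities, each bank splits its debts into priority classes by choosing thresholds, and pays each class by a rule from a given set $\calM$. For minimal clearing, Hoefer and Wilhelmi showed that coalitional deviations can lead from every profile to a strong equilibrium if $\calM$ is reduction consistent. Their sequence takes up to one deviation per debt contract, and each deviation adds a priority class. They asked whether reduction consistency can be dropped, and whether two classes suffice.

We answer both questions affirmatively and determine the worst-case number of deviations up to a constant factor. We assume only that $\calM$ offers some rule for every choice of (real-valued) thresholds. With three classes, a \emph{single} deviation suffices to reach a strong equilibrium from any profile. With two classes and $n$ banks, $2n$ deviations suffice, and there are games with reduction consistent rules in which $n/2-1$ are necessary. For proportional rules and for freely chosen edge rankings, one deviation and two classes suffice simultaneously. Finally, thresholds for a two-class strong equilibrium that attains a $(1-\eps)$-fraction of the supremum of utilitarian welfare can be computed in time polynomial in the input size and $\log(1/\eps)$.
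\end{abstract}

\section{Introduction}

A bank that cannot meet all of its obligations has to decide which creditors to pay. In a network of liabilities, this decision affects the bank itself, since some payments return to it along cycles of debt and others do not. Financial network games, or \emph{clearing games}~\cite{BHS20}, describe these incentives within the model of Eisenberg and Noe~\cite{EN01}. Closing a cycle typically takes several banks, so the natural notion of stability is the strong equilibrium, in which no coalition can make all of its members better off.

A simple way to describe a payment strategy is by \emph{seniorities}. The bank cuts each debt into installments, groups them into priority classes, and serves one class after the other. Inside a class it follows some rule, such as proportional payment or payment in order of maturity. The rule need not be at the discretion of the bank. It is therefore desirable to have guarantees that hold for arbitrary rules and use only a few classes.

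The strategies do not always determine the payments uniquely. If banks pay only money that they have already received, payments approach the \emph{minimal} clearing state~\cite{CH18}. This makes coordination harder than under the customary maximal clearing. It is not enough for a coalition to agree on consistent payments, since the money must also be able to get there, starting from the external assets. We study how many priority classes and how many coalitional deviations are needed to reach a strong equilibrium in this setting.

\paragraph{Results and Contribution.}
We work with the threshold-$\calM$ strategies of Hoefer and Wilhelmi~\cite{HW22}, which we recall in Section~\ref{sec:model}. A bank freely chooses $k-1$ real threshold vectors that define $k$ classes, and pays each class by a rule from $\calM$. The set $\calM$ is \emph{suitable} if it offers a rule for every possible class. There are $n$ banks, $m$ debt contracts, and no default costs.

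For minimal clearing, \cite[Theorem~11]{HW22} gives a sequence of at most $m$ coalitional improvement steps from any profile to a strong equilibrium. It requires $\calM$ to be \emph{reduction consistent}, and every step adds a threshold vector to the strategies of the deviating banks. Two problems are left open there: whether such a sequence exists without reduction consistency, and whether one threshold vector per bank is enough, at least with reduction consistency. We solve both and shorten the sequence. The following table lists the bounds for minimal clearing.

\begin{center}
\begin{tabular}{l|c|c|l}
Rules $\calM$ & Classes & Steps & Reference\\ \hline\hline
every reduction consistent set & one more per step & $\le m$ & \cite[Theorem~11]{HW22}\\ \hline
every suitable set & $3$ & $\le 1$ & Theorem~\ref{thm:one}\\
all edge rankings; proportional & $2$ & $\le 1$ & Theorem~\ref{thm:one}\\
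every suitable set & $2$ & $\le \min\{m,2n\}$ & Theorem~\ref{thm:two}\\
one fixed ranking (worst case) & $2$ & $\ge n/2-1$ & Theorem~\ref{thm:lower}
\end{tabular}
\end{center}

Section~\ref{sec:one} contains the results on a single step. For maximal clearing, a short argument reduces the $m$ steps of~\cite[Theorem~4]{HW22} to one. For minimal clearing, one step suffices whenever banks can choose both a vector of payments and an edge on which this vector is completed last. We call such strategy sets \emph{flexible}, and three classes make them flexible for every suitable $\calM$. The step lowers the payment on no edge. It can be computed in polynomial time if the initial strategies are piecewise linear.

In Section~\ref{sec:two} we turn to two classes. This is the fewest possible, since with one class even pure Nash equilibria can fail to exist~\cite{BHS20,HW22}. Without flexibility, a bank may have to divert a small amount of money in order to set a cycle in motion. This can create new incentives elsewhere in the network. We show that the resulting cascade can always be ended within $2n$ steps. It can take $n/2-1$ steps when each bank pays every class in one fixed order, which is a reduction consistent rule. We also show that flexibility is the exact condition for the one-step guarantee, among strategy sets that can realize every payment vector and for networks with real weights (Proposition~\ref{prop:flex}).

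Finally, we consider social welfare. Under minimal clearing an optimal profile need not exist~\cite[Example~9]{HW22}. We show that for every suitable $\calM$ and every continuous non-decreasing welfare function, two-class strong equilibria come arbitrarily close to the supremum over all profiles (Corollary~\ref{cor:pos}).

\paragraph{Related Work.}
Clearing games were introduced by Bertschinger, Hoefer and Schmand~\cite{BHS20}. For maximal clearing, they turn an optimal circulation into a strong equilibrium by using its flow values as thresholds. We borrow this use of thresholds, as well as their argument that a profitable deviation raises the flow on some cycle. Hoefer and Wilhelmi~\cite{HW22} carry that argument over to minimal clearing, and they introduce the augmentation along cycles through a bank with positive assets on which our steps are built. To our knowledge, theirs is the strongest previous result on improvement sequences under minimal clearing. Kanellopoulos, Kyropoulou and Zhou~\cite{KKZ21} study games in which whole contracts are assigned to classes that are paid proportionally.

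For given payment functions, Cs\'oka and Herings show that decentralized processes lead to the minimal clearing state~\cite{CH18}, and they give conditions for uniqueness of the clearing state~\cite{CH24}. Besting, Hoefer and Huth~\cite{BHH26} compute the minimal clearing state in polynomial time for monotone piecewise-linear payments. We use their algorithm in Proposition~\ref{prop:compute}. These works do not treat the strategic choice of payment functions.

Two of our tools adapt known ideas. The comparison argument in Lemma~\ref{lem:cert} is in the spirit of the uniqueness proof in~\cite{EN01}, and discounting has been used to obtain an $\ell_1$-contraction for the ARRIVAL problem~\cite{Has25}. Lemma~\ref{lem:last} is a continuous analogue of the characterization of run profiles in ARRIVAL by last-used edges~\cite{GHH18}.

\section{Clearing Games}\label{sec:model}

\paragraph{Clearing Games.}
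Let $G=(V,E)$ be a directed graph without loops, with $n$ \emph{banks} and $m$ edges. An edge $e=(v,w)$ of weight $c_e>0$ is a debt of $v$ to $w$, and $b_v\ge 0$ denotes the \emph{external assets} of $v$. We write $E^+(v)$ and $E^-(v)$ for the outgoing and incoming edges of $v$. Cycles are directed and simple. In statements about running time, all input numbers are rational.

A \emph{flow} is any vector $\vp\in\prod_{e\in E}[0,c_e]$, and $e$ is \emph{saturated} in $\vp$ if $p_e=c_e$. We compare vectors coordinatewise and write $|\cdot|$ for the $\ell_1$-norm. The payments of $v$ are $\vp_v=(p_e)_{e\in E^+(v)}$, and its liabilities $\vc_v$ are defined likewise. Its \emph{assets} and its \emph{surplus} are
\[
u_v(\vp)=b_v+\sum_{e\in E^-(v)}p_e \qquad\text{and}\qquad s_v(\vp)=u_v(\vp)-|\vp_v|\enspace.
\]
We call $v$ \emph{funded} in $\vp$ if $u_v(\vp)>0$. For every $S\subseteq V$,
\begin{equation}\label{eq:cut}
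\sum_{v\in S}s_v(\vp)=\sum_{v\in S}b_v+\sum_{e\text{ enters }S}p_e-\sum_{e\text{ leaves }S}p_e\enspace.
\end{equation}

A \emph{strategy} $\va_v=(a_e)_{e\in E^+(v)}$ consists of non-decreasing functions $a_e:[0,\infty)\to[0,c_e]$ with $|\va_v(y)|=\min\{y,|\vc_v|\}$ for all $y$. These conditions imply $|\va_v(y)-\va_v(y')|\le|y-y'|$. A flow $\vf$ is \emph{feasible} for a profile $\va$ if $\vf_v=\va_v(u_v(\vf))$ for all $v$. By Tarski's theorem there are a least and a greatest feasible flow, the \emph{minimal} and the \emph{maximal clearing state}. The clearing state $\vf$ of a profile is the former in a \emph{min-clearing} game and the latter in a \emph{max-clearing} game. The utility of $v$ is $u_v(\vf)$.

Every bank has a set of admissible strategies. In a \emph{coalitional improvement step}, the banks of a non-empty coalition $C$ switch to admissible strategies, the others keep theirs, and the utility of each member of $C$ strictly increases. A profile without such a step is a \emph{strong equilibrium}. In our positive results the initial strategies need not be admissible, and the equilibria withstand deviations to arbitrary strategies.

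\paragraph{Cycles.}
A cycle is \emph{open} for a flow $\vp$ if none of its edges is saturated. It is \emph{augmenting} if it is open and contains a bank funded in $\vp$. To \emph{fill} a cycle $K$ means to add $\min_{e\in E(K)}(c_e-p_e)$ to each of its edges. This changes no surplus, and afterwards some edge of $K$ is saturated.

A strategy $\va_v$ \emph{passes through} a vector $\vx$ if $\va_v(|\vx|)=\vx$. Note that $\va_v$ passes through each of its values. A flow is \emph{proper} if all surpluses are non-negative and every bank with positive surplus saturates all of its outgoing edges. By the definitions, $\vg$ is feasible for $\va$ if and only if $\vg$ is proper and each $\va_v$ passes through $\vg_v$. We need a version of the familiar fact that comparable clearing states differ by a circulation (see, e.g., \cite{BHS20,BHH26}).

\begin{observation}\label{obs:circ}
Let $\vg$ be proper, and let $\vh\ge\vg$ be a flow with non-negative surpluses. Then $s_v(\vh)=s_v(\vg)$ for all $v$, and every edge with $h_e>g_e$ lies on a cycle that is open for $\vg$.
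\end{observation}
\begin{proof}
If $s_v(\vg)>0$, then $\vh_v=\vg_v=\vc_v$, and hence $s_v(\vh)\ge s_v(\vg)$. If $s_v(\vg)=0$, this inequality holds by assumption. By~\eqref{eq:cut} both flows have the same total surplus, so equality holds for every bank. Thus $\vh-\vg$ is a non-negative circulation. It decomposes into cycles on whose edges $g_e<h_e\le c_e$.
\end{proof}

\paragraph{Thresholds.}
A \emph{rule} for a vector $\vx$ with $\vzero\le\vx\le\vc_v$ is a non-decreasing map $\rho:[0,|\vx|]\to\prod_{e\in E^+(v)}[0,x_e]$ with $|\rho(y)|=y$. A set $\calM$ is \emph{suitable} if it contains at least one rule for every bank and every such vector. A \emph{threshold-$\calM$ strategy with $k$ classes} is given by vectors $\vzero=\vtau^{(0)}\le\vtau^{(1)}\le\dots\le\vtau^{(k)}=\vc_v$ and rules $\rho^{(i)}\in\calM$ for $\vtau^{(i)}-\vtau^{(i-1)}$. It pays
\[
\va_v(y)=\vtau^{(i-1)}+\rho^{(i)}\bigl(y-|\vtau^{(i-1)}|\bigr)\qquad\text{for }|\vtau^{(i-1)}|\le y\le|\vtau^{(i)}|\enspace.
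\]
Classes may be empty. Whatever the rules are, the strategy passes through each of its threshold vectors. The set $\calM$ is \emph{reduction consistent}~\cite{HW22} if the restriction of any rule $\rho\in\calM$ to an initial interval $[0,y]$ is again in $\calM$, as a rule for $\rho(y)$.

\paragraph{Examples.}
The \emph{proportional} rule for $\vx\neq\vzero$ is $\rho(y)=y\vx/|\vx|$. An \emph{edge-ranking} rule pays the amounts $x_e$ one after the other, in the order of some ranking of $E^+(v)$. We obtain \emph{threshold proportional} and \emph{threshold edge-ranking} strategies if $\calM$ consists of all rules of the respective kind. In \emph{threshold fixed-order} strategies, each bank has one prescribed ranking that it must use in every class. All three sets are suitable and reduction consistent.

\paragraph{Thresholds and Last Edges.}
An edge $e\in E^+(v)$ is \emph{last for $\va_v$ at $\vx$} if $\va_v$ passes through $\vx$, $x_e>0$, and $a_e(y)<x_e$ for all $y<|\vx|$. Several edges can be last at once. A set of strategies of $v$ is \emph{complete} if for every $\vzero\le\vx\le\vc_v$ it contains a strategy that passes through $\vx$. It is \emph{flexible} if, in addition, for every such $\vx$ and every $e$ with $x_e>0$ it contains a strategy for which $e$ is last at $\vx$.

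\begin{observation}\label{obs:flex}
For every suitable $\calM$, the set of threshold-$\calM$ strategies with $k$ classes is complete if $k\ge2$ and flexible if $k\ge3$. For threshold edge-ranking and threshold proportional strategies, it is flexible already for $k=2$.
\end{observation}
\begin{proof}
To pass through $\vx$, set $\vtau^{(1)}=\vx$. With edge-ranking rules, we make $e$ last by putting it at the end of the first ranking. With proportional rules, every $e$ with $x_e>0$ is last. For arbitrary rules and $k\ge3$, set $\vtau^{(2)}=\vx$ instead, and obtain $\vtau^{(1)}$ from $\vx$ by replacing $x_e$ with $0$. Then the second class consists of $e$ alone.
\end{proof}

The next example shows the difficulty caused by minimal clearing, and our two ways of overcoming it.

\begin{example}\label{ex:intro}\rm
Take banks $v,w,t$ and unit-weight edges $(v,t)$, $(v,w)$, $(w,v)$. The only external assets are $b_v=1$. Bank $v$ would like all three edges to be saturated, and this flow is feasible for each of its strategies. However, if $v$ pays $t$ in full first, then no money enters the cycle in the minimal clearing state.

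The first remedy is to make $(v,t)$ a last edge at $(1,1)$. Then $v$ cannot dispose of all its external assets until the cycle is saturated. The second remedy is to choose the threshold $1-\eps$ on $(v,t)$ and the threshold $1$ on $(v,w)$, for some $\eps\in(0,1)$. Whatever rule $v$ uses, an amount of at least $\eps$ keeps circulating until the first class is paid. After that, the rule for the second class decides where this amount goes. In a larger network it may go to a creditor that $v$ did not intend to pay. \hfill$\blacksquare$
\end{example}

\section{Clearing Games with Seniorities}\label{sec:one}

\subsection{Max-Clearing}

We begin with max-clearing, where the steps of~\cite[Theorem~4]{HW22} can simply be merged.

\begin{proposition}\label{prop:max}
In a max-clearing game with complete strategy sets, every profile that is not a strong equilibrium admits a coalitional improvement step to a strong equilibrium.
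\end{proposition}

The proof uses the cycle argument of~\cite{BHS20,HW22}. We state it in a form that serves both kinds of clearing.

\begin{lemma}\label{lem:step}
Consider a coalitional improvement step to arbitrary strategies in a min- or max-clearing game, and suppose it changes the clearing state from $\vf$ to $\vf'$. There is a non-empty set $S\subseteq V$ such that $f'_e\le f_e$ for all edges entering $S$, and every $v\in S$ satisfies $u_v(\vf')>u_v(\vf)$ and lies on a cycle that is open for $\vf$.
\end{lemma}
\begin{proof}
Let $I=\{v\mid u_v(\vf')>u_v(\vf)\}$ and $E'=\{e\mid f'_e>f_e\}$. The set $I$ contains the coalition. A bank outside $I$ keeps its strategy and gains no assets, so all edges of $E'$ start in $I$. Every bank of $I$ has an incoming edge in $E'$. In the graph formed by $I$ and the edges of $E'$ inside $I$, let $S$ be a strongly connected component without entering edges. Then no edge of $E'$ enters $S$. Hence $|S|\ge2$, and each bank of $S$ lies on a cycle in $E'$. This cycle is open for $\vf$.
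\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
By Lemma~\ref{lem:step}, the clearing state $\vf$ has an open cycle. Fill open cycles until none is left. Let $\vg$ be the resulting proper flow and $C$ the set of banks on the filled cycles. Each $v\in C$ switches to a strategy through $\vg_v$. All other banks have $\vg_v=\vf_v$, so $\vg$ is feasible for the new profile. By Observation~\ref{obs:circ}, it is the maximal clearing state. All banks of $C$ gain, and the new profile is a strong equilibrium by Lemma~\ref{lem:step}.
\end{proof}

\subsection{Min-Clearing}

Under min-clearing, a feasible flow need not be realized, as we saw in Example~\ref{ex:intro}. The main result of this section is that control over last edges is enough to realize a suitable one.

\begin{theorem}\label{thm:one}
In a min-clearing game with flexible strategy sets, every profile that is not a strong equilibrium admits a coalitional improvement step to a strong equilibrium in which no edge loses flow. In particular, this holds for threshold-$\calM$ strategies with three classes and every suitable $\calM$, and for threshold edge-ranking and threshold proportional strategies with two classes.
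\end{theorem}

We first develop a way to bound the minimal clearing state from below. Call a flow $\vp$ \emph{strict} if $s_v(\vp)>0$ for every bank with $|\vp_v|>0$. In a strict flow all surpluses are non-negative, and every funded bank has positive surplus. A \emph{certificate} for a profile $\va$ is a strict flow $\vp$ such that each $\va_v$ passes through $\vp_v$. The zero flow is a certificate for every profile. A certificate refers to only one point of each strategy, which is why we will need no assumption on the rules.

\begin{lemma}\label{lem:cert}
Let $\vf$ be the minimal clearing state of a profile $\va$.
\begin{enumerate}
\item[(a)] Every certificate $\vp$ for $\va$ satisfies $\vp\le\vf$.
\item[(b)] For every certificate $\vq$ for $\va$, there is a sequence of certificates $\vp^j\ge\vq$ for $\va$ that converges to $\vf$.
\item[(c)] If the banks of $S\subseteq V$ have no external assets and $\vf$ vanishes on all edges entering $S$, then no bank of $S$ is funded in $\vf$.
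\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $S=\{v\mid |\vp_v|>u_v(\vf)\}$. We have $\vp_v=\va_v(|\vp_v|)$ and $\vf_v=\va_v(u_v(\vf))$. Hence $\vp_v\ge\vf_v$ for $v\in S$, and $\vp_v\le\vf_v$ for $v\notin S$. By~\eqref{eq:cut},
\[
\sum_{v\in S}s_v(\vp)\le\sum_{v\in S}s_v(\vf)\enspace.
\]
Each $v\in S$ has $s_v(\vp)>0$, since $|\vp_v|>0$. It also has $s_v(\vf)=0$, since $u_v(\vf)<|\vc_v|$. Therefore $S$ is empty and $\vp\le\vf$.

For (b), let $\lambda\in(0,1)$. The map $\vp\mapsto(\va_v(\lambda u_v(\vp)))_{v\in V}$ on the set of flows is an $\ell_1$-contraction with factor $\lambda$. Let $\vr^\lambda$ be its fixed point. Each $\va_v$ passes through $\vr^\lambda_v$, and $|\vr^\lambda_v|>0$ implies $|\vr^\lambda_v|\le\lambda u_v(\vr^\lambda)<u_v(\vr^\lambda)$. So $\vr^\lambda$ is a certificate. Choose $\lambda_j\to1$ such that $\vr^{\lambda_j}$ converges. The limit is feasible by continuity and at most $\vf$ by (a). Hence it equals $\vf$.

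Let $\vp^j$ be the coordinatewise maximum of $\vr^{\lambda_j}$ and $\vq$. As $\vq\le\vf$, we have $\vp^j\to\vf$. The vectors $\vr_v^{\lambda_j}$ and $\vq_v$ are values of the monotone map $\va_v$, so $\vp^j_v$ equals one of them. Thus in $\vp^j$, bank $v$ makes the same payments as in one of the two certificates and has at least the same assets. It follows that $\vp^j$ is a certificate.

For (c), let $\vp$ be any certificate. By (a) and~\eqref{eq:cut}, $\sum_{v\in S}s_v(\vp)\le0$, so no bank of $S$ is funded in $\vp$. By (b), the same holds in $\vf$.
\end{proof}

This yields a sufficient condition for equilibrium, which also underlies~\cite[Lemma~10]{HW22}.

\begin{lemma}\label{lem:SE}
If the minimal clearing state of a profile has no augmenting cycle, then the profile is a strong equilibrium of the min-clearing game, even if all strategies are admissible.
\end{lemma}
\begin{proof}
Suppose an improvement step changes the clearing state from $\vf$ to $\vf'$, and take $S$ from Lemma~\ref{lem:step}. The banks of $S$ lie on open cycles, so none of them is funded in $\vf$. Hence they have no external assets, and $f'_e\le f_e=0$ on all edges entering $S$. By Lemma~\ref{lem:cert}(c), they are not funded in $\vf'$ either. This contradicts $u_v(\vf')>u_v(\vf)$ for $v\in S$.
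\end{proof}

Next, we characterize when a feasible flow is minimal. Given a profile $\va$ and a feasible flow $\vf$, we call $e\in E^+(v)$ a \emph{last edge} if it is last for $\va_v$ at $\vf_v$.

\begin{lemma}\label{lem:last}
A feasible flow $\vf$ is the minimal clearing state if and only if every bank funded in $\vf$ has a (possibly empty) path of last edges to a bank with positive surplus in $\vf$.
\end{lemma}
\begin{proof}
Suppose $\vf$ is minimal and $v$ is funded. Let $S$ be the set of banks reachable from $v$ by last edges. If an edge $e\in E^+(w)$ is not last, then $f_e=0$, or $a_e$ has the constant value $f_e$ on an interval $[y,|\vf_w|]$ with $y<|\vf_w|$. By Lemma~\ref{lem:cert}, we can therefore choose a certificate $\vp\le\vf$ so close to $\vf$ that $v$ is funded in $\vp$ and $p_e=f_e$ on all edges that are not last. These include all edges leaving $S$. Now~\eqref{eq:cut} gives
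\[
\sum_{w\in S}s_w(\vf)\ge\sum_{w\in S}s_w(\vp)\ge s_v(\vp)>0\enspace,
\]
so $S$ contains a bank with positive surplus in $\vf$.

Conversely, suppose the paths exist, and let $\vh\le\vf$ be the minimal clearing state. By Observation~\ref{obs:circ}, both flows have the same surpluses. Consider $D=\{v\mid u_v(\vh)<u_v(\vf)\}$. Each $v\in D$ is funded in $\vf$. It has surplus $0$, since otherwise its assets would be $|\vc_v|+s_v(\vf)$ in both flows. Hence $u_v(\vh)<|\vf_v|$. For every last edge $e=(v,w)$ we obtain $h_e=a_e(u_v(\vh))<f_e$, and thus $w\in D$. So no path of last edges leads from $D$ to a bank with positive surplus. Consequently, $D$ is empty and $\vh=\vf$.
\end{proof}

We can now construct the deviation. The coalition fills all cycles at once and then directs its last edges towards the banks with positive surplus. Property (iii) below is stated in the generality needed in Section~\ref{sec:two}.

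\begin{lemma}\label{lem:target}
Let $\va$ be a profile whose minimal clearing state $\vf$ has an augmenting cycle $K$. There are a proper flow $\vg\ge\vf$, a coalition $C\supseteq V(K)$, and edges $e_v\in E^+(v)$ for $v\in C$, with the following properties.
\begin{enumerate}
\item[(i)] The flow $\vg$ has no augmenting cycle, and it saturates an edge of $K$.
\item[(ii)] We have $u_v(\vg)>u_v(\vf)$ for $v\in C$, and $\vg_v=\vf_v$ for $v\notin C$.
\item[(iii)] Every certificate $\vq$ for $\va$ satisfies $q_{e_v}<g_{e_v}$ for all $v\in C$. In particular, $g_{e_v}>0$.
\item[(iv)] If each $v\in C$ switches to a strategy for which $e_v$ is last at $\vg_v$, then $\vg$ is the minimal clearing state of the new profile.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting from $\vf$, fill $K$. Then, as long as the current flow has an augmenting cycle, fill one. Each round saturates a new edge, so this ends after at most $m$ rounds. Let $\vg$ be the final flow and $C$ the set of banks on the filled cycles. No surplus has changed, so $\vg$ is proper, and (i) and (ii) hold. Let $Z$ be the set of banks with positive surplus. It is disjoint from $C$, because every bank of $C$ has an outgoing edge that is not saturated in $\vf$.

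Let $H$ consist of the last edges for $\va$ and $\vf$, together with all edges of the filled cycles. We claim that every bank funded in $\vg$ has a path in $H$ to $Z$. For banks funded in $\vf$, this follows from Lemma~\ref{lem:last}. A bank that becomes funded in some round lies on the cycle of that round. Along this cycle it reaches a bank that was funded before, so the claim follows by induction.

Let $d(v)$ be the distance from $v$ to $Z$ in $H$. For each bank with $0<d(v)<\infty$, let $e_v$ be the first edge of a shortest path in $H$ from $v$ to $Z$. This defines $e_v$ for all $v\in C$, among others.

For (iii), recall that $\vq\le\vf$. If $e_v$ lies on a filled cycle, then $q_{e_v}\le f_{e_v}<g_{e_v}$. Otherwise $e_v$ is last for $\va_v$ at $\vf_v$, and so $|\vf_v|>0$. In this case $|\vq_v|<|\vf_v|$, because either $|\vq_v|=0$ or $|\vq_v|<u_v(\vq)\le u_v(\vf)=|\vf_v|$. Hence $q_{e_v}=a_{e_v}(|\vq_v|)<f_{e_v}\le g_{e_v}$.

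For (iv), note that in the new profile the strategy of each bank $v$ passes through $\vg_v$. So $\vg$ is feasible. Moreover, every edge $e_v$ is a last edge for the new profile and $\vg$. For $v\in C$ this is the assumption. For $v\notin C$, the edge $e_v$ lies on no filled cycle, so it is last for the unchanged strategy $\va_v$ at $\vf_v=\vg_v$. The edges $e_v$ decrease $d$, and thus lead from every bank funded in $\vg$ to $Z$. By Lemma~\ref{lem:last}, $\vg$ is minimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:SE}, the clearing state $\vf$ has an augmenting cycle. Apply Lemma~\ref{lem:target}. Since $g_{e_v}>0$ and the strategy sets are flexible, the coalition $C$ has admissible strategies as in (iv). The new clearing state is $\vg\ge\vf$. By (ii), this is an improvement step. By (i) and Lemma~\ref{lem:SE}, it ends in a strong equilibrium. The special cases follow from Observation~\ref{obs:flex}.
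\end{proof}

To compute the step, we use the result of~\cite{BHH26} that the minimal clearing state can be found in polynomial time for piecewise-linear strategies given by their breakpoints and slopes.

\begin{proposition}\label{prop:compute}
Suppose the initial strategies are piecewise linear and given by rational breakpoints and slopes. For each of the three families named in Theorem~\ref{thm:one}, the coalition and its new thresholds (and rankings) can be computed in polynomial time.
\end{proposition}
\begin{proof}
Compute $\vf$ by~\cite{BHH26}. The last edges of a bank with $|\vf_v|>0$ are those with positive slope immediately to the left of $|\vf_v|$. The construction in Lemma~\ref{lem:target} needs at most $m+1$ searches for an augmenting cycle and one breadth-first search. All flow values remain integer multiples of $1/Q$, where $Q$ is a common denominator of $\vf$ and the weights. The proof of Observation~\ref{obs:flex} turns $\vg_v$ and $e_v$ into thresholds and rankings.
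\end{proof}

\section{Clearing Games with Two Seniorities}\label{sec:two}

Throughout this section we consider min-clearing. With two classes and arbitrary rules, the strategy sets are complete but need not be flexible. We show that strong equilibria can still be reached. This settles both problems from~\cite{HW22} at once.

\begin{theorem}\label{thm:two}
In a min-clearing game with complete strategy sets, a strong equilibrium can be reached from every profile by at most $\min\{m,2n\}$ coalitional improvement steps. In particular, this holds for threshold-$\calM$ strategies with two classes and every suitable $\calM$.
\end{theorem}

The deviating banks will use a certificate as their thresholds, which is the second remedy from Example~\ref{ex:intro}. They do not control where the rest of their money goes, so the clearing states need not increase along the sequence. We therefore measure progress on the certificates, which do increase.

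Call an edge $e$ \emph{pending} for a flow $\vq$ if $q_e<c_e$, but $e$ is saturated in some flow $\vh\ge\vq$ with non-negative surpluses. Only pending edges can become saturated in later certificates. The bound of $2n$ comes from leaving each deviating bank with at most one of them.

\begin{lemma}\label{lem:progress}
Let $\va$ be a profile whose minimal clearing state $\vf$ has an augmenting cycle, and let $\vq$ be a certificate for $\va$. There are a coalition $C$ and a strict flow $\vq'\ge\vq$ such that
\begin{enumerate}
\item[(a)] $u_v(\vq')>u_v(\vf)$ for $v\in C$, and $\va_v$ passes through $\vq'_v$ for $v\notin C$;
\item[(b)] some outgoing edge of a bank in $C$ is saturated in $\vq'$ but not in $\vq$;
\item[(c)] each bank in $C$ has at most one outgoing edge that is pending for $\vq'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be an augmenting cycle, and take $\vg$, $C$ and the edges $e_v$ from Lemma~\ref{lem:target}. Note that $\vq\le\vf\le\vg$. We define an auxiliary profile $\va^*$, which is used only in the analysis and need not be admissible. Banks outside $C$ play as in $\va$. A bank $v\in C$ pays in four linear phases. It first pays $\vq_v$. Second, it raises the payment on each $e\ne e_v$ to $g_e$. Third, it raises the payment on $e_v$ to $g_{e_v}$. Finally, it pays its remaining debt.

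By Lemma~\ref{lem:target}(iii), the third phase has positive length, so $e_v$ is last at $\vg_v$. By (iv), the minimal clearing state of $\va^*$ is $\vg$. Also, $\vq$ is a certificate for $\va^*$. Lemma~\ref{lem:cert} thus yields certificates $\vp^j$ for $\va^*$ with $\vq\le\vp^j\le\vg$ and $\vp^j\to\vg$. Obtain $\vr^j$ from $\vp^j$ by filling $K$. The added amount, which may be zero, tends to $0$ because $\vg$ saturates an edge of $K$. Hence $\vr^j\to\vg$. We show that $\vq'=\vr^j$ has the required properties for all sufficiently large $j$.

For large $j$, every bank of $C$ is funded in $\vp^j$ and therefore has positive surplus. Filling $K$ changes no surplus, and it changes payments only of banks in $C$. So $\vr^j$ is strict, and for $v\notin C$ the strategy $\va_v=\va^*_v$ passes through $\vr^j_v=\vp^j_v$. For $v\in C$, we have $u_v(\vr^j)\to u_v(\vg)>u_v(\vf)$. This proves (a). Some edge $e$ of $K$ is saturated in $\vr^j$, while $q_e\le f_e<c_e$. This proves (b).

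For (c), let $v\in C$ and $e\in E^+(v)\setminus\{e_v\}$. We show that $e$ is not pending for $\vr^j$ when $j$ is large. Suppose first that $g_e=c_e$. For large $j$, the amount $|\vp^j_v|$ lies in the third phase of $\va^*_v$, so $p^j_e=g_e$. Then $e$ is saturated in $\vr^j$ and hence not pending.

Now suppose that $g_e<c_e$ and that $e$ is pending for infinitely many $\vr^j$. For these $j$, choose flows $\vh^j\ge\vr^j$ with non-negative surpluses and $h^j_e=c_e$. By compactness they have a limit point $\vh$. It has non-negative surpluses and satisfies $\vh\ge\vg$ and $h_e=c_e>g_e$. By Observation~\ref{obs:circ}, $e$ lies on a cycle that is open for $\vg$. This cycle contains $v$, which is funded in $\vg$. So it is augmenting, contrary to Lemma~\ref{lem:target}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Start with the given profile and the certificate $\vq^0=\vzero$. Suppose that after $t-1$ steps we have a profile with clearing state $\vf$ and certificate $\vq^{t-1}$. If $\vf$ has no augmenting cycle, we have reached a strong equilibrium by Lemma~\ref{lem:SE}. Otherwise, Lemma~\ref{lem:progress} yields a coalition $C_t$ and a strict flow $\vq^t\ge\vq^{t-1}$. Each $v\in C_t$ switches to an admissible strategy through $\vq^t_v$. For threshold-$\calM$ strategies, it uses $\vq^t_v$ as its only threshold vector, with any rules from $\calM$.

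By (a), $\vq^t$ is a certificate for the new profile. By Lemma~\ref{lem:cert}(a), the new utility of each $v\in C_t$ is at least $u_v(\vq^t)>u_v(\vf)$. So we have made an improvement step.

It remains to count the steps. By (b), we can choose a bank $v_t\in C_t$ and an edge $e^t\in E^+(v_t)$ that is saturated in $\vq^t$ but not in $\vq^{t-1}$. The certificates increase, so these edges are distinct, and there are at most $m$ steps. Moreover, for $t<t'$ the edge $e^{t'}$ is pending for $\vq^t$, as the flow $\vh=\vq^{t'}$ shows. If $v_t=v_{t'}=v_{t''}$ for some $t<t'<t''$, then $v_t$ has two outgoing edges that are pending for $\vq^t$, contrary to (c). Hence each bank occurs at most twice in $v_1,v_2,\dots$, and there are at most $2n$ steps.
\end{proof}

The theorem bounds the length of the sequence. Since the proof uses limits, we make no claim about the time needed to compute it. The proof also shows that an augmenting cycle always gives rise to an improvement step. Together with Lemma~\ref{lem:SE}, this characterizes the equilibria.

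\begin{corollary}\label{cor:char}
In a min-clearing game with complete strategy sets, a profile is a strong equilibrium if and only if its clearing state has no augmenting cycle.
\end{corollary}

We next show that Theorem~\ref{thm:two} is tight up to a constant factor, in terms of both $n$ and $m$. The game is a chain of pairs of banks. A pair can saturate its own cycle only by sending some money past the next pair, and only then does the next pair have anything to gain.

\begin{theorem}\label{thm:lower}
For every $N\ge1$, there is a min-clearing game with $n=2N+2$ banks, $m=5N$ edges and threshold fixed-order strategies with two classes, and an admissible profile from which every sequence of coalitional improvement steps to a strong equilibrium has at least $N$ steps.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[bank/.style={circle,draw,minimum size=10mm,inner sep=0pt},>=stealth]
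\node[bank] (v) at (0,0) {$v_i$};
\node[bank] (w) at (1.9,1.5) {$w_i$};
\node[bank] (v1) at (3.8,0) {$v_{i+1}$};
\node[bank] (v2) at (7.6,0) {$v_{i+2}$};
\draw[->] (v) to[bend left=20] node[above left] {\small 1} (w);
\draw[->] (v) to[bend right=25] node[below] {\small 2} (v2);
\draw[->] (w) to[bend left=15] node[above] {\small 1} (v2);
\draw[->] (w) to node[above right] {\small 2} (v1);
\draw[->] (w) to[bend left=20] node[below right] {\small 3} (v);
\end{tikzpicture}
\caption{The outgoing edges of pair $i$ in the proof of Theorem~\ref{thm:lower}. All weights are $2$. Labels give the position of an edge in the fixed ranking of its debtor.}
\label{fig:lower}
\end{figure}

\begin{proof}
The banks are $v_1,\dots,v_{N+2}$ and $w_1,\dots,w_N$. Banks $v_1$ and $v_2$ have external assets $1$, and the others have none. For $1\le i\le N$, \emph{pair $i$} consists of $v_i$ and $w_i$. Its outgoing edges have weight $2$ and the fixed rankings
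\[
(v_i,w_i)\succ(v_i,v_{i+2})\qquad\text{and}\qquad(w_i,v_{i+2})\succ(w_i,v_{i+1})\succ(w_i,v_i)\enspace,
\]
see Figure~\ref{fig:lower}. We list thresholds and payments in these orders. Initially, $v_i$ has thresholds $(2,0)$ and $w_i$ has thresholds $(0,2,0)$.

Consider the clearing state $\vf$ of any profile. Let $\sigma_i$ be the total flow from pair $i$ to $v_{i+2}$, and let $\varphi_i$ and $\beta_i$ be the flows on $(w_i,v_{i+1})$ and $(w_i,v_i)$. Let $\alpha_i=u_{v_i}(\vf)-\beta_i$ be the money that pair $i$ obtains from outside. With $\sigma_0=1$, we claim that
\begin{equation}\label{eq:chain}
\alpha_i=2-\sigma_{i-1}\qquad\text{and}\qquad\alpha_i=\varphi_i+\sigma_i\qquad\text{for }1\le i\le N\enspace.
\end{equation}
The first equation holds for $i=1$. If it holds for $i$, then $v_i$ has assets at most $4$ and $w_i$ has assets at most $2$. So both have surplus $0$, and~\eqref{eq:cut} gives the second equation. For $i<N$ it follows that $\alpha_{i+1}=\varphi_i+\sigma_{i-1}=2-\sigma_i$, where $\sigma_0$ accounts for the external assets of $v_2$. This proves~\eqref{eq:chain}.

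Call a pair \emph{untouched} if both of its banks play their initial strategies. If $w_i$ plays its initial strategy, then it pays only $v_{i+1}$, so $\beta_i=0$ and $v_i$ has assets $\alpha_i\le2$. If pair $i$ is untouched, then $v_i$ passes all of this to $w_i$. In that case $\sigma_i=0$, and both banks have assets $\alpha_i$.

Suppose pairs $i$ and $i+1$ are untouched. By~\eqref{eq:chain}, both banks of pair $i+1$ have assets $2$. Bank $w_{i+1}$ can never have more, so it is not in the next coalition. As it keeps its strategy, $v_{i+1}$ has assets at most $2$ after the step and is not in the coalition either. By induction, pairs $t+1,\dots,N$ are untouched after $t$ steps. In particular, $\sigma_N=0$ after fewer than $N$ steps.

We finish by showing that every strong equilibrium has $0<\sigma_i<2$ for all $i$. This holds for $i=0$. Assume it for $i-1$. Then $0<\alpha_i<2$ and $\sigma_i\le\alpha_i<2$. Suppose that $\sigma_i=0$. Then $(v_i,w_i)$ carries $\alpha_i+\beta_i\le2$, so $(w_i,v_i)$ is not saturated. Since $v_i$ is funded, Corollary~\ref{cor:char} implies that $(v_i,w_i)$ is saturated. Thus $\beta_i=2-\alpha_i>0$, and $w_i$ pays $(0,\alpha_i,\beta_i)$.

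The top-ranked edge of $w_i$ receives nothing, so its threshold is $0$. This edge would then be the first to receive money in the second class. Hence all payments of $w_i$ belong to its first class. They are made in the fixed order, so the only last edge of $w_i$ is $(w_i,v_i)$. The only last edge of $v_i$ is $(v_i,w_i)$, since its other edge carries no flow. Both banks are funded and have surplus $0$. This contradicts Lemma~\ref{lem:last}.
\end{proof}

In the same games, a third class reduces the number of steps from at least $N$ to one, by Theorem~\ref{thm:one}. More generally, any failure of flexibility can be used to rule out a single step.

\begin{proposition}\label{prop:flex}
Consider a bank $v$ with given liabilities $\vc_v$ and a strategy set that is complete but not flexible. This bank is part of a min-clearing game with real weights and external assets, in which all strategies of the other banks are admissible, and in which some admissible profile needs at least two coalitional improvement steps to reach a strong equilibrium.
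\end{proposition}
\begin{proof}
Number the outgoing edges of $v$ as $e_1,\dots,e_d$ such that, for some $\vx=(x_1,\dots,x_d)$ with $\vzero\le\vx\le\vc_v$ and $x_1>0$, no admissible strategy has $e_1$ last at $\vx$. Let $e_1=(v,t_1)$, and let $e_j=(v,w_j)$ for $j\ge2$. For each $j\ge2$ with $x_j>0$, add an edge $(w_j,v)$ of weight $x_j$. Add edges $(t_1,t_2)$, $(t_2,t_1)$ and $(t_2,t_3)$ of weight $1+x_1$. The only external assets are $b_v=x_1$ and $b_{t_1}=1$.

Initially, the strategy of $v$ passes through $(x_1,0,\dots,0)$, and $t_2$ pays $t_3$ in full first. Then $e_1$ carries at least $x_1$, so the only incoming edge of $t_2$ is saturated. Hence $t_2$ takes no part in the first step. It suffices to show that no admissible profile in which $t_2$ has its initial strategy is a strong equilibrium.

Suppose there is one, with clearing state $\vf$. We apply Corollary~\ref{cor:char} to the cycles of length two. The edge $(t_2,t_1)$ carries no flow and $t_1$ is funded. So $(t_1,t_2)$ is saturated, which requires $f_{e_1}\ge x_1$. Since $v$ is funded, for each $j\ge2$ with $x_j>0$ one of $e_j$ and $(w_j,v)$ is saturated. In both cases $f_{e_j}\ge x_j$. Thus $\vf_v\ge\vx$. On the other hand, $u_v(\vf)\le|\vx|$. It follows that $\vf_v=\vx$, and that $v$ and all $w_j$ have surplus $0$. By Lemma~\ref{lem:last}, a last edge leaves the set $\{v,w_2,\dots,w_d\}$. This edge must be $e_1$, contrary to the choice of $\vx$.
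\end{proof}

Finally, we consider the quality of equilibria with two classes. Let $R$ consist of the banks with positive external assets and all banks reachable from them in $G$. Define the polytope
\[
P=\{\vh\text{ a flow}\mid s_v(\vh)\ge0\text{ for all }v\in V,\text{ and }\vh_v=\vzero\text{ for all }v\notin R\}\enspace.
\]
No edge enters $V\setminus R$. By Lemma~\ref{lem:cert}(c), only banks of $R$ can be funded in a minimal clearing state. Hence the minimal clearing state of every profile lies in $P$.

\begin{proposition}\label{prop:welfare}
For every $\vh\in P$ and $\eps\in(0,1)$, there is a flow $\vtau\ge(1-\eps)\vh$ with the following property. Every profile in which the strategy of each bank $v$ passes through $\vtau_v$ is a strong equilibrium of the min-clearing game, with clearing state at least $\vtau$. For rational $\vh$ and $\eps$, the flow $\vtau$ can be computed in polynomial time.
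\end{proposition}
\begin{proof}
If $R$ is empty, take $\vtau=\vzero$. Otherwise, let $\eta$ be the smallest positive number among the weights and external assets, divided by $n$. For each $v\in R$ with $b_v=0$, send $\eta$ to $v$ along a simple path from a bank with positive external assets. There are at most $n-1$ paths, so their sum is a flow $\vr\in P$ in which every bank of $R$ has positive surplus. The same is true of $(1-\eps)\vh+\eps\vr$. Starting from this flow, fill open cycles inside $R$ until none is left, and call the result $\vtau$. This takes at most $m$ rounds, and $\vtau$ is strict.

For any profile as in the statement, $\vtau$ is a certificate, so the clearing state $\vf$ satisfies $\vf\ge\vtau$. An augmenting cycle for $\vf$ would contain a bank of $R$. It would therefore lie inside $R$ and be open for $\vtau$, which is impossible. Now Lemma~\ref{lem:SE} applies.
\end{proof}

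The thresholds $\vtau$ do not depend on $\calM$, and the banks may combine them with any rules. As a consequence, the strong price of stability is $1$ in the following limiting sense.

\begin{corollary}\label{cor:pos}
Consider a min-clearing game, a suitable set $\calM$, and a continuous, coordinatewise non-decreasing welfare function $z$ on flows. The supremum of $z$ over strong equilibria in threshold-$\calM$ strategies with two classes equals its supremum over all profiles of arbitrary strategies, and both equal $\max_{\vh\in P}z(\vh)$. For utilitarian welfare $z(\vf)=\sum_{v\in V}u_v(\vf)$, thresholds for such an equilibrium with at least a $(1-\eps)$-fraction of this value can be computed in time polynomial in the input size and $\log(1/\eps)$.
\end{corollary}
\begin{proof}
Let $\vh$ maximize $z$ over $P$. No profile has welfare above $z(\vh)$. Proposition~\ref{prop:welfare} gives two-class strong equilibria with welfare at least $z((1-\eps)\vh)$, which tends to $z(\vh)$ as $\eps\to0$. For utilitarian welfare, $\vh$ can be found by linear programming, and $z((1-\eps)\vh)\ge(1-\eps)z(\vh)$. Rounding $\eps$ down to a power of two gives the running time.
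\end{proof}

The factor $1-\eps$ cannot be removed, since the supremum need not be attained~\cite[Example~9]{HW22}. The construction also relies on fractional thresholds. With thresholds in whole units, maximizing utilitarian welfare is \textsf{NP}-hard~\cite[Theorem~12]{HW22}.

\end{document}
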